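\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Proj}{Proj}

\title{Instance-Optimal Denoising via Annealed Compression\\ with Non-Orthogonal Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
White-box transformers are built by unrolling gradient descent on a coding rate. Pai et al.\ showed that one such step approximately projects noisy tokens towards a union of subspaces, provided that the subspaces are orthogonal, the tokens are independent Gaussians, and the noise is small. In this work, we remove all three assumptions by iterating the step while the quantization error decreases geometrically. Take any linearly independent subspaces, any $d\times N$ matrix $X$ of tokens on them, and Gaussian noise of any variance $\nu$ per entry. With the dual subspaces as heads, and with $N$ at least the subspace dimension and a logarithmic term, the squared error is at most a multiple of $\sum_j\min\{s_j(X)^2,\nu N\}+\nu N$. The multiple depends only on the condition number of the heads. We prove that no network of coding rate gradient steps improves on this sum by more than a factor of $12$, even if it is tuned to $X$. At small noise, the iteration computes an orthogonal projection with no first-order shrinkage of the signal. For orthogonal subspaces with proportional dimensions, the depth needed for the optimal rate is $\log_3\log d+O(1)$.
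\end{abstract}

\section{Introduction}

High-dimensional data often lie close to a few low-dimensional pieces, and a deep network can be viewed as a sequence of operators that move the data onto those pieces. This view is most useful when we can prove how much each operator removes of the noise, and how much it keeps of the signal. We study that question for gradient steps on the coding rate. Two lines of work lead to it; others are discussed in Appendix~\ref{app:related}.

\medskip\noindent\textbf{White-box transformers and compression.}
The CRATE architecture \cite{yu23} derives its attention block from a gradient step on a coding rate $R^c$, which measures how well the tokens fit $K$ subspaces. Pai et al.~\cite{pai24} (see also \cite{yu24}) connected this step to denoising by proving that it approximately projects the noise. Their theorem needs orthogonal subspaces, independent Gaussian tokens, and small noise. The projecting step that it covers also shrinks the signal by at least the order of the noise, so the theorem does not show that the tokens end up closer to their clean values. Pai et al.\ sketch extensions to nearly orthogonal subspaces and to well-conditioned correlated tokens, and expect ill-conditioned tokens to need further modeling assumptions.

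\medskip\noindent\textbf{Denoising over many layers.}
Diffusion models denoise in many steps along a decreasing noise schedule \cite{song19}, and Pai et al.\ propose the same use of $\nabla R^c$. The closest multi-layer guarantee that we know is due to Wang et al.~\cite{wang25}, and also appears in \cite{book26}. They replace the gradient by a hard-thresholded softmax and show that a signal-to-noise ratio grows geometrically with depth. They too assume orthogonal subspaces, independent Gaussian tokens, and small noise. In both analyses, orthogonality is what allows the heads to be treated one at a time.

\medskip\noindent\textbf{Our contributions.}
We analyze the whole trajectory of gradient descent on the nonconvex function $R^c$, with heads that interact. First, we prove an oracle inequality for every spanning family of heads, every token matrix, and every noise level. Second, we prove a matching lower bound for each individual token matrix on independent subspaces. It applies to all networks of coding rate gradient steps. Third, we extend the projection formula of \cite{pai24} to non-orthogonal subspaces. In their own model we remove the shrinkage and reduce the error from first to second order in the noise. Finally, we determine the depth needed for the optimal rate with orthogonal subspaces, up to an additive constant.

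\section{Approach}

\subsection{Setup and Notation}

We observe $Z=X+\Delta\in\R^{d\times N}$, whose columns are the tokens. The matrix $X$ is deterministic. As in \cite{pai24}, the entries of $\Delta$ are independent centered Gaussians of variance $\nu\doteq\sigma^2/d>0$, so that each token receives noise of norm about $\sigma$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_1(W)\ge s_2(W)\ge\cdots$ for singular values. For an orthogonal projector $P$, we put $P^\perp=I-P$. An odd function $F$ acts on $W=\sum_j s_ju_jv_j^\top$ by $F(W)=\sum_jF(s_j)u_jv_j^\top$. The letters $c,C$ denote positive universal constants.

A \emph{codebook} is a family of subspaces $S_k=\im U_k$, $k\in[K]$, where $U_k\in\R^{d\times p_k}$ has orthonormal columns and $U=[U_1,\dots,U_K]$ is square and invertible. Any linearly independent family can be completed to a codebook by adding subspaces that carry no tokens. We say that $X$ \emph{lies on the codebook} if each column $x_i$ belongs to some $S_{c_i}$. The codebook is \emph{orthogonal} if $U^\top U=I$.

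\subsection{Objective and Optimization}

Let the \emph{heads} $V_k\in\R^{d\times p_k}$ have orthonormal columns. Put $V=[V_1,\dots,V_K]$ and $p=\max_kp_k$. We assume only that the heads span $\R^d$:
\begin{equation}\label{eq:frame}
AI\preceq\sum_{k=1}^KV_kV_k^\top\preceq BI,\qquad A>0,\qquad \kappa\doteq B/A .
\end{equation}
Note that $B\ge1$. The \emph{dual heads} of a codebook are orthonormal bases $V_k$ of the spaces $(\sum_{l\ne k}S_l)^\perp$. They span the column blocks of $U^{-\top}$, so $V$ is then square and invertible. For an orthogonal codebook we may take $V=U$ and $A=B=1$, as in \cite{pai24}.

The compression objective is
\[
R^c_\beta(Z\mid V)=\frac12\sum_{k=1}^K\log\det\bigl(I+\beta(V_k^\top Z)^\top(V_k^\top Z)\bigr),
\]
where $\lambda\doteq1/\beta$ is proportional to the squared quantization error. Define
\[
g_\lambda(s)=\frac{\lambda s}{\lambda+s^2},\qquad f_\lambda(s)=s-g_\lambda(s)=\frac{s^3}{\lambda+s^2}.
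\]
A gradient step of size $\lambda/B$ is the map
\begin{equation}\label{eq:step}
\cC_\lambda(Z)\doteq Z-\frac\lambda B\nabla R^c_{1/\lambda}(Z\mid V)=Z-\frac1B\sum_{k=1}^KV_k\,g_\lambda(V_k^\top Z).
\end{equation}
\emph{Annealed compression} is the iteration $Z^0=Z$, $Z^{\ell+1}=\cC_{\lambda_\ell}(Z^\ell)$, with $\lambda_\ell$ decreasing geometrically. It uses the heads and the noise level, and nothing about $X$.

\subsection{Compression as an Optimal Denoiser}\label{sec:opt}

The error of annealed compression is governed by
\[
\cE_t(X)\doteq\sum_j\min\{s_j(X)^2,t\}.
\]

\begin{theorem}[Informal version of Corollary~\ref{cor:opt} in Appendix~\ref{app:opt}]
Let $X$ lie on any codebook, use the dual heads, and suppose $N\ge\max\{p,\log(\kappa d)\}$. At every noise level, $O(\kappa\log d)$ steps of annealed compression give
\[
\E\|Z^L-X\|_F^2\le C\kappa^4\,\cE_{\nu N}(X)+C\nu N .
\]
Every network of coding rate gradient steps has expected squared error at least $\cE_{\nu N}(X)/12$, whatever its depth, heads, step sizes and quantization errors.
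\end{theorem}

The term $\nu N$ is absorbed once $\|X\|_F^2\ge\nu N$. For tokens of unit norm, the two bounds thus match for all $\sigma\le\sqrt d$. The mean squared error per token is then at most $C\kappa^4\sigma^2\rank(X)/d$, compared with $\sigma^2$ at the input. No lower bound on the singular values of $X$ is needed, and $N$ may exceed $d$.

The proof has three parts. Although $R^c$ is nonconvex, a step can move any point only slightly away from a matrix that has low rank in the heads. Next, a step is nearly additive on signal plus noise, provided the noise has small operator norm in each head. Finally, the trajectory started from pure noise keeps this property at every step, even though the heads are coupled.

\subsection{Projection and Depth}\label{sec:proj}

\begin{theorem}[Informal version of Theorems~\ref{thm:proj}--\ref{thm:depth} in Appendix~\ref{app:proj}]
Let $X$ lie on any codebook and have linearly independent columns. With high probability, annealed compression with the dual heads sends each token $z_i$ to its orthogonal projection onto $S_{c_i}+\im X$, up to $o(\sigma)$ as $\sigma\to0$. For an orthogonal codebook, a faster schedule has remainder $O(\sigma^2)$ plus a term that decays doubly exponentially in the depth. With $K$ and $N/p$ fixed, the optimal rate for rank-one token matrices is then reached at depth $\log_3\log d+O(1)$, and no earlier.
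\end{theorem}

For comparison, consider the model of \cite{pai24}. The codebook is orthogonal with $Kp=d$, the tokens are independent normalized Gaussians on uniformly chosen subspaces, $K\le p\le N\le cd$, and $K\le c\sqrt{N/\log N}$. For $\sigma\le1$ and $\beta\sigma\le c$, their theorem says that one step of size $1/\beta$ gives, with high probability,
\begin{equation}\label{eq:pai}
\Bigl\|Z^1-\Bigl[\frac{X}{1+\beta^{-1}}+\Delta-\mathcal P_\beta(\Delta)\Bigr]\Bigr\|
\le CK\Bigl(\beta\sigma^2+\sqrt K\sigma^2+\frac{\sigma+\sqrt{N/d}}{\beta}\Bigr).
\end{equation}
As $\beta\to\infty$, the map $\Delta\mapsto\Delta-\mathcal P_\beta(\Delta)$ tends to the projection above. By the AM--GM inequality, the right side of \eqref{eq:pai} is at least of order $K\sigma(N/d)^{1/4}$ for every $\beta$. Table~\ref{tab:cmp} lists our bounds in the same model and norm.

\begin{table}[h]
\centering
\caption{\textbf{Error of the projection formula in the model of \cite{pai24}}, up to constants, for $3\sigma\sqrt{N/d}\le1$. The last two rows are derived in Remark~\ref{rem:cmp}.}\label{tab:cmp}
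\begin{tabular}{@{}llll@{}}
\toprule
& Steps & Signal term & Operator-norm error\\
\midrule
Pai et al.~\cite{pai24} & $1$ & $X/(1+\beta^{-1})$ & $K\sigma(N/d)^{1/4}$ at best\\
Theorem~\ref{thm:orth} & $1$ & $X$ & $\sqrt K\,\sigma^{3/2}(N/d)^{3/4}$\\
Theorem~\ref{thm:orth} & $O\bigl(\log\log\frac{d}{N\sigma^2}\bigr)$ & $X$ & $\sqrt K\,\sigma^2N/d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Gradient descent on the coding rate denoises without orthogonality, without a model for the tokens, and without small noise. For well-conditioned heads, it does so as well as any network of such steps can, up to a constant. Three questions remain. We do not know the best dependence on $\kappa$. Our bounds give nothing useful for generic subspaces with $\sum_kp_k>d$. Finally, like the theorem of \cite{pai24}, our results concern the exact gradient; its softmax approximation can behave differently \cite{hu24}.

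\appendix

\section{Other Related Work}\label{app:related}

\paragraph{Low-rank estimation.}
The quantity $\cE_t$ is the usual ideal risk in low-rank estimation, and oracle inequalities for thresholding and penalized estimators are well known \cite{bsw11,cp11}. With orthogonal heads our iteration is a singular value shrinkage in each head, and Theorem~\ref{thm:orth} combines those familiar arguments with perturbation theory in the style of \cite{wedin72}. With general heads the iterates have no such closed form, and this is the case that needs a new argument. Measuring structure through $V_k^\top X$ parallels the cosparse analysis model \cite{nam13}.

\paragraph{Annealed iterations.}
Decreasing the smoothing parameter of a log-determinant is standard in reweighted least squares \cite{mf12}. Geometrically decreasing thresholds give optimal rates in sparse regression \cite{nd20}. The device of comparing a trajectory with one driven by pure noise appears in \cite{tmy22}.

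\paragraph{Lower bounds and other denoisers.}
Our lower bound applies the information inequality with bias, as in \cite{hl51}, along rotations of the tokens. Doubly logarithmic depth is familiar from approximation by compositions of rational functions \cite{bnt20}. Trained softmax attention can approach the Bayes risk for multi-token Gaussian mixtures \cite{li26}, which involves a different operator and signal model.

\section{Companion to Section~\ref{sec:opt}}\label{app:opt}

\paragraph{Signal model.}
The upper bound allows arbitrary $X$ and arbitrary heads satisfying \eqref{eq:frame}. Structure is measured by the total rank seen by the heads,
\[
r(X)\doteq\sum_{k=1}^K\rank(V_k^\top X).
\]

\paragraph{Compression operation.}
Fix any $n\ge N+p+\log(\kappa K)$. We iterate \eqref{eq:step} with
\begin{equation}\label{eq:schedule}
\sqrt{\lambda_\ell}=210\,\kappa\sqrt{\nu n}\;q^\ell,\qquad q\doteq e^{-1/(9\kappa)} .
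\end{equation}
The constants are not optimized. We will use the bound $\sum_{\ell\ge0}q^\ell\le1+9\kappa\le10\kappa$.

\paragraph{Main results on denoising.}

\begin{theorem}\label{thm:upper}
There is an event $E^\star$, depending on $\Delta$ but not on $X$, with probability at least $1-e^{-3n}$, such that for all $X,X'\in\R^{d\times N}$ and all $L\ge0$,
\[
\|Z^L-X\|_F\le4\|X-X'\|_F+C\kappa^2\sqrt{\frac{\nu n\,r(X')}{B}}+\rho_L\|\Delta\|_F .
\]
Here $\rho_L=e^{-4L/(9\kappa)}$ on $E^\star$, and $\rho_L=1$ otherwise.
\end{theorem}

Call a measurable map $\Phi\colon\R^{d\times N}\to\R^{d\times N}$ \emph{equivariant} if $\Phi(ZO)=\Phi(Z)O$ for every orthogonal $O\in\R^{N\times N}$. A gradient step on $R^c$ is equivariant for any heads, any $\beta$, and a step size of either sign. So are a gradient step on the full rate reduction objective $R-R^c$ of \cite{pai24}, any linear layer $Z\mapsto WZ$, and all compositions of these maps.

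\begin{theorem}\label{thm:lower}
Let $N\ge2$. For every $X\in\R^{d\times N}$ and every equivariant $\Phi$,
\[
\E\|\Phi(X+\Delta)-X\|_F^2\ge\tfrac1{12}\,\cE_{\nu N}(X).
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $X$ lie on a codebook, and use the dual heads. Suppose $N\ge\max\{2,p,\log(\kappa d)\}$, and take $n=3N$ and $L\ge2\kappa\log d$. Then
\[
\tfrac1{12}\cE_{\nu N}(X)\le\inf_{\Phi\ \mathrm{equivariant}}\E\|\Phi(Z)-X\|_F^2\le\E\|Z^L-X\|_F^2\le C\kappa^4\cE_{\nu N}(X)+C\nu N .
\]
The last term can be dropped if $\|X\|_F^2\ge\nu N$.
\end{corollary}

Three remarks on the scope of these results precede the proofs.

\begin{remark}
The infimum is taken after $X$ is fixed, so the competing network may be designed for $X$. It must be equivariant, however. Softmax, positional encodings and tokenwise nonlinearities are not, and such operations can beat the lower bound. For example, projecting each token onto its true subspace has risk at most $\nu Np$.
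\end{remark}

\begin{remark}
One may keep the heads $V=U$ when $\|U^\top U-I\|\le\mu<1$. If $X$ lies on the codebook, put $X'=(UU^\top)^{-1}X$. Each column of $U^\top X'=U^{-1}X$ is supported on one block, so $r(X')\le N$. Also $\|X-X'\|_F\le\frac\mu{1-\mu}\|X\|_F$, and we may take $\kappa=\frac{1+\mu}{1-\mu}$. Theorem~\ref{thm:upper} thus covers the nearly orthogonal case anticipated in \cite{pai24}, with an extra error of first order in $\mu$. The dual heads remove that error; see also Remark~\ref{rem:dual}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} also covers some families of intersecting subspaces. If each token lies in a sum of $m$ codebook subspaces, then $r(X)\le mN$ for the dual heads. This is a union of $\binom Km$ subspaces, handled with $K$ heads.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $b_\ell=\sqrt{\lambda_\ell\,r(X')/B}$. By \eqref{eq:schedule}, $\sum_\ell b_\ell\le2100\,\kappa^2\sqrt{\nu n\,r(X')/B}$.

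\smallskip\noindent\textbf{The good event.}
Run the iteration on pure noise: $\Xi^0=\Delta$ and $\Xi^{\ell+1}=\cC_{\lambda_\ell}(\Xi^\ell)$. Let $E^\star$ be the event of Proposition~\ref{prop:noise} with $\cN_kD=V_k^\top D$. On this event, for all $\ell$,
\[
\|\Xi^\ell\|_F\le q^{4\ell}\|\Delta\|_F,\qquad
\theta_\ell\doteq\frac{\max_k\|V_k^\top\Xi^\ell\|}{\sqrt{\lambda_\ell}}\le\frac{q^\ell}{30\kappa}.
\]
In particular $\sum_\ell3\theta_\ell\le1$ and $\frac12+6\theta_\ell\le1$.

\smallskip\noindent\textbf{A recursion for the signal part.}
Put $Y^\ell=Z^\ell-\Xi^\ell$ and $u_\ell=\|Y^\ell-X'\|_F$, so that $Y^0=X$. With $\cC=\cC_{\lambda_\ell}$,
\[
Y^{\ell+1}-X'=\bigl[\cC(Y^\ell)-X'\bigr]+\bigl[\cC(Y^\ell+\Xi^\ell)-\cC(Y^\ell)-\cC(\Xi^\ell)\bigr].
\]
Lemma~\ref{lem:onepoint} bounds the first bracket by $u_\ell+b_\ell/2$. Lemma~\ref{lem:add} bounds the second by $\theta_\ell(3u_\ell+6b_\ell)$. Hence, on $E^\star$,
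\[
u_{\ell+1}\le(1+3\theta_\ell)u_\ell+b_\ell,\qquad\text{and so}\qquad u_L\le e\Bigl(u_0+\sum_\ell b_\ell\Bigr).
\]

\smallskip\noindent\textbf{Combining the bounds.}
On $E^\star$, the claim follows from $\|Z^L-X\|_F\le u_L+u_0+\|\Xi^L\|_F$ and $1+e<4$. Off $E^\star$, apply Lemma~\ref{lem:onepoint} directly to the iterates $Z^\ell$. This gives $\|Z^L-X'\|_F\le u_0+\|\Delta\|_F+\frac12\sum_\ell b_\ell$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that the risk is finite. The law of $\Delta$ is invariant under right rotations, so $\Phi$ has the same risk at $X$ and at $XO$. We may therefore assume that the columns $x_i$ are orthogonal, with norms $s_1\ge\dots\ge s_N\ge0$. Let $M=\E\Phi(X+\Delta)$ have columns $m_i$.

For skew-symmetric $\Omega$, equivariance and a Gaussian change of measure give
\[
Me^{t\Omega}=\E\Phi(Xe^{t\Omega}+\Delta)=\E\Bigl[\Phi(X+\Delta)\exp\Bigl(\frac{\langle\Delta,D_t\rangle}{\nu}-\frac{\|D_t\|_F^2}{2\nu}\Bigr)\Bigr],
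\]
where $D_t=Xe^{t\Omega}-X$. The exponential factor is differentiable in $L^2$ at $t=0$. Thus
\begin{equation}\label{eq:cr}
\E\bigl[\Phi(X+\Delta)\langle\Delta,X\Omega\rangle\bigr]=\nu M\Omega .
\end{equation}
Take $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$ for the pairs $i<j$ with $s_i>0$. The matrices $X\Omega_{ij}=x_ie_j^\top-x_je_i^\top$ are mutually orthogonal, with squared norms $s_i^2+s_j^2$. So the constant $1$ and the variables $\langle\Delta,X\Omega_{ij}\rangle/\sqrt{\nu(s_i^2+s_j^2)}$ are orthonormal in $L^2$. Bessel's inequality, applied to each entry, and \eqref{eq:cr} yield
\begin{align*}
\E\|\Phi(X+\Delta)-X\|_F^2
&\ge\|M-X\|_F^2+\nu\sum_{i<j,\ s_i>0}\frac{\|m_i\|^2+\|m_j\|^2}{s_i^2+s_j^2}\\
&\ge\sum_{i:\,s_i>0}\Bigl(\|m_i-x_i\|^2+\frac{\nu(N-i)}{2s_i^2}\|m_i\|^2\Bigr).
\end{align*}
The minimum of the $i$th summand over $m_i$ is
\[
\frac{s_i^2\,\nu(N-i)}{2s_i^2+\nu(N-i)}\ge\frac13\min\{s_i^2,\nu(N-i)\}\ge\frac13\cdot\frac{N-i}{N}\min\{s_i^2,\nu N\}.
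\]
Both $(N-i)/N$ and $\min\{s_i^2,\nu N\}$ are nonincreasing in $i\in[N]$. The first has mean $(N-1)/(2N)\ge1/4$. Chebyshev's sum inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The first inequality is Theorem~\ref{thm:lower}, and the second holds because $Z\mapsto Z^L$ is equivariant. For the third, note that $n=3N$ is admissible because $K\le d$.

The block $T_k=V_k^\top X$ is supported on the columns with $c_i=k$. These supports are disjoint, so the nonzero singular values of $T=V^\top X$ are those of all the blocks together. Let $r$ be the number of $j$ with $s_j(X)^2>\nu N$. Truncate the singular value decompositions of the blocks so as to keep the $r$ largest values overall. Call the result $T'$, and put $X'=V^{-\top}T'$. Then $r(X')\le r$. Since $s_j(T)^2\le Bs_j(X)^2$,
\[
\|X-X'\|_F^2\le\frac1A\sum_{j>r}s_j(T)^2\le\kappa\sum_{j>r}s_j(X)^2 .
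\]
Theorem~\ref{thm:upper} now gives $\|Z^L-X\|_F\le C\kappa^2\cE_{\nu N}(X)^{1/2}+\rho_L\|\Delta\|_F$. By Cauchy--Schwarz and $\E\|\Delta\|_F^4\le3(\nu Nd)^2$,
\[
\E\bigl[\rho_L^2\|\Delta\|_F^2\bigr]\le\nu Nd\bigl(e^{-8L/(9\kappa)}+\sqrt3\,e^{-3n/2}\bigr)\le3\nu N .
\]
The last assertion follows from $\cE_t(X)\ge\min\{\|X\|_F^2,t\}$.
\end{proof}

\subsection{Key Auxiliary Lemmas}

Both lemmas in this section are deterministic and hold on the whole space. We start with an elementary inequality. Let $\cN_k$ be linear maps between matrix spaces with $\sum_k\cN_k^*\cN_k\preceq BI$, for example $\cN_kD=V_k^\top D$. Then $\|\sum_k\cN_k^*M_k\|_F^2\le B\sum_k\|M_k\|_F^2$ for all $M_k$. Expanding the square gives, with $D_k=\cN_kD$,
\begin{equation}\label{eq:basic}
\Bigl\|D-\frac1B\sum_k\cN_k^*M_k\Bigr\|_F^2\le\|D\|_F^2+\frac1B\sum_k\bigl(\|D_k-M_k\|_F^2-\|D_k\|_F^2\bigr).
\end{equation}

\begin{lemma}\label{lem:onepoint}
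For all $Y,X'\in\R^{d\times N}$ and $\lambda>0$,
\[
\|\cC_\lambda(Y)-X'\|_F\le\|Y-X'\|_F+\tfrac12\sqrt{\lambda\,r(X')/B}.
\]
\end{lemma}

\begin{proof}
Put $D=Y-X'$, $D_k=V_k^\top D$, $W_k=V_k^\top Y$ and $M_k=g_\lambda(W_k)$. Let $\Pi_k$ project onto the row space of $V_k^\top X'$, and let $r_k$ be its rank. We split the $k$th summand of \eqref{eq:basic} along $\Pi_k^\perp$ and $\Pi_k$.

Since $D_k\Pi_k^\perp=W_k\Pi_k^\perp$ and $M_k=\lambda(\lambda I+W_kW_k^\top)^{-1}W_k$,
\[
(D_k-M_k)\Pi_k^\perp=\bigl[I-\lambda(\lambda I+W_kW_k^\top)^{-1}\bigr]D_k\Pi_k^\perp .
\]
The bracket has norm at most one, so this part contributes at most zero.

Since $|g_\lambda|\le\sqrt\lambda/2$, we have $\|M_k\Pi_k\|_F\le\frac12\sqrt{\lambda r_k}$. The other part therefore contributes at most $\sqrt{\lambda r_k}\,\|D_k\|_F+\lambda r_k/4$. By Cauchy--Schwarz and $\sum_k\|D_k\|_F^2\le B\|D\|_F^2$, the right side of \eqref{eq:basic} is at most $\bigl(\|D\|_F+\frac12\sqrt{\lambda r(X')/B}\bigr)^2$.
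\end{proof}

\begin{lemma}\label{lem:add}
For all $Y,\Xi,X'\in\R^{d\times N}$ and $\lambda>0$, with $\theta=\max_k\|V_k^\top\Xi\|/\sqrt\lambda$,
\[
\|\cC_\lambda(Y+\Xi)-\cC_\lambda(Y)-\cC_\lambda(\Xi)\|_F\le\theta\Bigl(3\|Y-X'\|_F+6\sqrt{\lambda\,r(X')/B}\Bigr).
\]
\end{lemma}

\begin{proof}
Define the symmetric dilation and its resolvent,
\begin{equation}\label{eq:resolvent}
H(W)=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad\cR(W)=\bigl(H(W)-\mathrm i\sqrt\lambda\,I\bigr)^{-1}.
\end{equation}
Then $\|\cR(W)\|\le\lambda^{-1/2}$, and $g_\lambda(W)$ is the upper right block of $\lambda\cR(W)$. The resolvent identity reads $\cR(W+E)-\cR(W)=-\cR(W+E)H(E)\cR(W)$.

Suppose $W=T+J$ with $\rank T=r$, and let $M$ be arbitrary. By the resolvent identity, $\cR(M+T)-\cR(M)$ has rank at most $2r$. Its operator norm is at most $2\lambda^{-1/2}$. The same identity gives $\|\cR(M+W)-\cR(M+T)\|_F\le\sqrt2\|J\|_F/\lambda$. Hence
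\begin{equation}\label{eq:resdiff}
\|\cR(M+W)-\cR(M)\|_F\le\frac{\sqrt2}{\lambda}\bigl(\|J\|_F+2\sqrt{\lambda r}\bigr).
\end{equation}
Two further applications of the identity show that
\begin{align*}
&\cR(W+E)-\cR(W)-\cR(E)+\cR(0)\\
&\qquad=-\bigl[\cR(W+E)-\cR(E)\bigr]H(E)\cR(W)-\cR(E)H(E)\bigl[\cR(W)-\cR(0)\bigr].
\end{align*}
Bound the brackets by \eqref{eq:resdiff} with $M=E$ and $M=0$. As $g_\lambda(0)=0$ and $2\sqrt2<3$,
\[
\|g_\lambda(W+E)-g_\lambda(W)-g_\lambda(E)\|_F\le\frac{\|E\|}{\sqrt\lambda}\bigl(3\|J\|_F+6\sqrt{\lambda r}\bigr).
\]
Apply this in head $k$ with $T=V_k^\top X'$, $J=V_k^\top(Y-X')$ and $E=V_k^\top\Xi$. To sum over the heads, use $\|B^{-1}\sum_kV_kM_k\|_F\le B^{-1/2}(\sum_k\|M_k\|_F^2)^{1/2}$, Minkowski's inequality and \eqref{eq:frame}.
\end{proof}

\subsection{Concentration Along the Noise Trajectory}

We state the next result for general linear maps, since we use it again in Appendix~\ref{app:proj}. Facts (F1)--(F6) are listed in Appendix~\ref{app:generic}.

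\begin{proposition}\label{prop:noise}
Let $\cN_k\colon\R^{d\times N}\to\R^{p_k\times N}$ be linear maps with $\|\cN_kD\|_F\le\|D\|_F$. Suppose that the nonzero eigenvalues of $\sum_k\cN_k^*\cN_k$ lie in $[A,B]$, and let $\mathcal H$ be its range. With the schedule \eqref{eq:schedule}, define
\[
\Xi^0=\Proj_{\mathcal H}\Delta,\qquad\Xi^{\ell+1}=\Xi^\ell-\frac1B\sum_k\cN_k^*\,g_{\lambda_\ell}(\cN_k\Xi^\ell).
\]
With probability at least $1-e^{-3n}$, for all $\ell\ge0$,
\[
\max_k\|\cN_k\Xi^\ell\|\le7\sqrt{\nu n}\,q^{2\ell}=\frac{q^\ell}{30\kappa}\sqrt{\lambda_\ell},\qquad\|\Xi^\ell\|_F\le q^{4\ell}\|\Delta\|_F .
\]
\end{proposition}

\begin{proof}
We clip the nonlinearity, and then show that the clipping is never active. Let $\tilde f_\lambda$ be the odd function equal to $f_\lambda(\min\{s,\sqrt\lambda/3\})$ for $s\ge0$. It is $\frac13$-Lipschitz because $0\le f_\lambda'(s)\le3s^2/\lambda$. Let $\tilde\Xi^\ell\in\mathcal H$ be the trajectory obtained by replacing $g_\lambda(s)$ with $\tilde g_\lambda(s)=s-\tilde f_\lambda(s)$.

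Take $Y,Y'\in\mathcal H$, and apply \eqref{eq:basic} with $D=Y-Y'$ and $M_k=\tilde g_\lambda(\cN_kY)-\tilde g_\lambda(\cN_kY')$. By (F1), $\|D_k-M_k\|_F\le\frac13\|D_k\|_F$. After one clipped step, the squared distance between the two points is thus at most
\[
\|D\|_F^2-\frac8{9B}\sum_k\|D_k\|_F^2\le\Bigl(1-\frac8{9\kappa}\Bigr)\|D\|_F^2\le q^8\|D\|_F^2 .
\]
So $\Delta\mapsto\tilde\Xi^\ell$ is $q^{4\ell}$-Lipschitz on the whole space. It is also odd. In particular $\|\tilde\Xi^\ell\|_F\le q^{4\ell}\|\Delta\|_F$.

For unit vectors $u,v$, the function $\Delta\mapsto u^\top(\cN_k\tilde\Xi^\ell)v$ is $q^{4\ell}$-Lipschitz, and it has mean zero because it is odd. By (F2) and $q^{-4\ell}\ge1+4\ell/(9\kappa)$,
\[
\mathbb P\Bigl[u^\top(\cN_k\tilde\Xi^\ell)v>\tfrac72\sqrt{\nu n}\,q^{2\ell}\Bigr]\le\exp(-6nq^{-4\ell})\le e^{-6n}e^{-\ell/\kappa}.
\]
Take a union bound over the nets in (F3), over $k$, and over $\ell$, using $\sum_\ell e^{-\ell/\kappa}\le2\kappa$. The operator norm bound then holds for all $\tilde\Xi^\ell$, except with probability at most
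\[
2\kappa K\,9^{N+p}e^{-6n}\le2\cdot9^ne^{-6n}\le e^{-3n}.
\]
On this event $\|\cN_k\tilde\Xi^\ell\|\le\sqrt{\lambda_\ell}/3$ for all $k$ and $\ell$. The clipped and unclipped steps therefore agree at each $\tilde\Xi^\ell$, and $\Xi^\ell=\tilde\Xi^\ell$ by induction.
\end{proof}

\subsection{Generic Inequalities}\label{app:generic}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $F$ is odd and $t$-Lipschitz, then $\|F(W)-F(W')\|_F\le t\|W-W'\|_F$. Indeed $H(F(W))=F(H(W))$, and symmetric matrices $M,M'$ with orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$ satisfy $\|F(M)-F(M')\|_F^2=\sum_{i,j}(F(a_i)-F(b_j))^2\langle u_i,v_j\rangle^2$.
\item[(F2)] If $h$ is real-valued and $t$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P[h(\Delta)-\E h(\Delta)>x]\le e^{-x^2/(2\nu t^2)}$ for $x>0$ \cite[Theorem~5.6]{blm13}.
\item[(F3)] There are sets of at most $9^p$ unit vectors $u\in\R^p$ and $9^N$ unit vectors $v\in\R^N$ such that $\|W\|\le2\max_{u,v}u^\top Wv$ for all $W\in\R^{p\times N}$ \cite[Section~4.4]{ver18}.
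\item[(F4)] A $p\times N$ standard Gaussian matrix has norm greater than $\sqrt p+\sqrt N+x$ with probability at most $e^{-x^2/2}$ \cite[Theorem~II.13]{ds01}.
\item[(F5)] (Remez.) If $P$ is a polynomial of degree at most $D$, $I$ is a compact interval, and $S\subset I$ has Lebesgue measure $|S|>0$, then $\sup_I|P|\le(4|I|/|S|)^D\sup_S|P|$ \cite[Section~5.1]{be95}.
\item[(F6)] Fix $p/N\in(0,1)$. For a $p\times N$ matrix of independent centered Gaussians of variance $1/N$, the expected empirical distribution of the singular values is within $O(p^{-1/4})$, in Kolmogorov distance, of the square root of a Marchenko--Pastur variable \cite{bai93}. The limit has a bounded density supported in $[0,2]$.
\end{itemize}

\section{Companion to Section~\ref{sec:proj}}\label{app:proj}

\paragraph{The limiting projection.}
Let $V$ be square and invertible, and fix $X$. Let $P_k$ and $\Pi_k$ project onto the column and row spaces of $T_k=V_k^\top X$. Define
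\begin{equation}\label{eq:tangent}
\cN_kD=P_k^\perp V_k^\top D\,\Pi_k^\perp,\qquad\cT=\bigcap_k\ker\cN_k .
\end{equation}
With $r_k=\rank T_k$, we have $\E\|\Proj_\cT\Delta\|_F^2=\nu\sum_kr_k(N+p_k-r_k)$, which does not involve $\kappa$.

Suppose that $X$ lies on a codebook, has independent columns, and that the heads are dual. Then $\Pi_k$ selects the tokens with $c_i=k$, and $V^\top U$ is block diagonal and invertible. Expanding each column of $D$ in the basis $U$ shows that $D\in\cT$ exactly when its $i$th column lies in $S_{c_i}+\im X$ for every $i$. For an orthogonal codebook, $\Proj_\cT$ is the limiting projection of \cite{pai24}.

\paragraph{Main results on projection and depth.}

\begin{theorem}\label{thm:proj}
Let $V$ be square and invertible, fix any $X$, and use the schedule \eqref{eq:schedule}. Write $\Delta=\sigma G$, where $G$ does not depend on $\sigma$. Then $Z^\infty=\lim_LZ^L$ exists, and with probability at least $1-e^{-3n}$ over $G$,
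\[
Z^\infty=X+\Proj_\cT\Delta+o(\sigma)\qquad\text{as }\sigma\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm:orth}
Let $X\ne0$ lie on an orthogonal codebook, let $a$ be its smallest nonzero singular value, and let $V=U$. Let $\tau>0$, and let $\Delta$ be any matrix with $\max_k\|U_k^\top\Delta\|\le\tau$. Use the schedule $\lambda_\ell=4^{-\ell}\lambda_0$ with $\lambda_0\ge32\tau^2$, and put $\vartheta=\sqrt{8\tau^2/\lambda_0}\le\frac12$. Then, for all $L\ge1$,
\begin{equation}\label{eq:orth1}
\|Z^L-X-\Proj_\cT\Delta\|\le\sqrt K\Bigl(\frac{7\lambda_0}a+\sqrt{\lambda_0}\,\vartheta^{3^L}\Bigr).
\end{equation}
If $\lambda_0=32\tau^2$, then also
\begin{equation}\label{eq:orth2}
\|Z^L-X\|_F\le25\,\cE_{\tau^2}(X)^{1/2}+6\tau\sqrt d\;2^{-3^L}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:depth}
Fix $K\ge2$, the ratio $N/p>1$, and $M\ge10^4$. Consider an orthogonal codebook with $d=Kp$ and all $p_k=p$. Let $L^\star$ be the least number of steps $Z\mapsto Z-\eta_\ell\nabla R^c_{\beta_\ell}(Z\mid U)$, over deterministic $\eta_\ell\in\R$ and $\beta_\ell>0$, such that one choice of these parameters achieves $\E\|Z^L-X\|_F^2\le M\nu N$ for all rank-one $X$ on the codebook. Then
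\[
L^\star=\log_3\log d+O(1)\qquad\text{as }p\to\infty .
\]
\end{theorem}

\begin{remark}\label{rem:cmp}
In the model of \cite{pai24} we have $a\ge\frac12$ on their good event. By (F4), $\tau=3\sigma\sqrt{N/d}$ is admissible with probability at least $1-Ke^{-N/2}$. Suppose $\tau\le1$. With $L=1$ and $\lambda_0=32\tau^{3/2}$, the bound \eqref{eq:orth1} is $O(\sqrt K\tau^{3/2})$. With $\lambda_0=32\tau^2$ and $3^L\ge\log_2(1/\tau)$, it is $O(\sqrt K\tau^2)$. These are the entries of Table~\ref{tab:cmp}. For small $\sigma$, both choices lie outside the range $\beta\sigma\le c$ of \eqref{eq:pai}.
\end{remark}

\begin{remark}\label{rem:dual}
The change to dual heads cannot be omitted. Suppose that all $p_k=p\le N$ and all $U_k^\top U_l$ are invertible, which holds for generic codebooks however close to orthogonal. For independent isotropic Gaussian tokens on the subspaces, each $U_k^\top X$ then has rank $p$ almost surely. With $V=U$ we get $P_k^\perp=0$ for all $k$, so Theorem~\ref{thm:proj} gives $Z^\infty=Z+o(\sigma)$. To first order, no noise is removed.
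\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
\textbf{Rescaling.}
Put $\mu_\ell=\lambda_\ell/\sigma^2$, which does not depend on $\sigma$, and $D^\ell_\sigma=(Z^\ell-X)/\sigma$. Then $D_\sigma^0=G$ and
\[
D_\sigma^{\ell+1}=D_\sigma^\ell-\frac1B\sum_kV_k\,g_{\mu_\ell}\bigl(\sigma^{-1}T_k+V_k^\top D_\sigma^\ell\bigr).
\]
The increment has Frobenius norm at most $\frac12\sqrt{\mu_\ell d/B}$, which is summable. So $D_\sigma^\ell$ converges as $\ell\to\infty$, uniformly in $\sigma$.

\smallskip\noindent\textbf{The limit of one step.}
We claim that if $E_\sigma\to E$ as $\sigma\to0$, then $g_\mu(\sigma^{-1}T_k+E_\sigma)\to g_\mu(P_k^\perp E\Pi_k^\perp)$. Write $H(\sigma^{-1}T_k+E_\sigma)-\mathrm i\sqrt\mu I$ in blocks along $\im H(T_k)$ and $\ker H(T_k)=\im P_k^\perp\oplus\im\Pi_k^\perp$. The first diagonal block is $\sigma^{-1}$ times a fixed invertible matrix, plus a bounded term. The off-diagonal blocks are bounded. The second diagonal block tends to the invertible matrix $H_0-\mathrm i\sqrt\mu I$, where $H_0$ is the restriction of $H(P_k^\perp E\Pi_k^\perp)$. By the Schur complement formula, the inverse tends to $0\oplus(H_0-\mathrm i\sqrt\mu I)^{-1}$. Taking the upper right block in the coordinates of \eqref{eq:resolvent} proves the claim.

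\smallskip\noindent\textbf{The limiting trajectory.}
With $\cN_k$ as in \eqref{eq:tangent}, we have $V_kg_\mu(\cN_kD)=\cN_k^*g_\mu(\cN_kD)$. By the claim and induction, $D_\sigma^\ell\to\Proj_\cT G+\Xi^\ell$ for each $\ell$. Here $\Xi^\ell$ is the trajectory of Proposition~\ref{prop:noise} for the noise $G$ at level $\sigma=1$, with $\mathcal H=\cT^\perp$.

It remains to check the hypothesis of that proposition. The stacked map $(\cN_k)_k$ equals $\mathcal QV^\top$ for an orthogonal projector $\mathcal Q$ on matrices. So the nonzero eigenvalues of $\sum_k\cN_k^*\cN_k$ are those of $\mathcal QV^\top V\mathcal Q$. They lie in $[A,B]$, since $V$ is square and hence $AI\preceq V^\top V\preceq BI$. Therefore $\Xi^\ell\to0$ with probability at least $1-e^{-3n}$. Uniform convergence lets us exchange the limits in $\ell$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Fix a head, and write $T=U_k^\top X$, $E=U_k^\top\Delta$ and $W=T+E$. By orthogonality, $U_k^\top Z^L=F(W)$ with $F=f_{\lambda_{L-1}}\circ\dots\circ f_{\lambda_0}$. The nonzero singular values of $X$ are those of the $K$ matrices $T$ together. We write $W_{(r)}$ for the rank-$r$ truncation of a singular value decomposition of $W$.

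\smallskip\noindent\textbf{The scalar map.}
For $s>0$ we have $0\le f_\lambda(s)\le s$ and $f_\lambda(s)^2\ge s^2-2sg_\lambda(s)\ge s^2-2\lambda$. Hence $s^2-F(s)^2\le3\lambda_0$, and
\begin{equation}\label{eq:large}
0\le s-F(s)\le\min\{3\lambda_0/s,\ 2\sqrt{\lambda_0}\}.
\end{equation}
Let $t_\ell$ be the $\ell$th iterate of $s\in[0,2\tau]$, and put $y_\ell=t_\ell\sqrt{2/\lambda_\ell}$. Then $y_0\le\vartheta$, and $f_\lambda(t)\le t^3/\lambda$ gives $y_{\ell+1}\le y_\ell^3$. So
\begin{equation}\label{eq:small}
0\le F(s)\le\sqrt{\lambda_0}\,\vartheta^{3^L}\qquad\text{for }0\le s\le2\tau .
\end{equation}

\smallskip\noindent\textbf{The operator norm bound.}
Let $r=\rank T$. By Weyl's inequality, $s_j(W)\ge a-\tau$ for $j\le r$, and $s_j(W)\le\tau$ for $j>r$. Use the first bound in \eqref{eq:large} if $a\ge2\tau$, and the second otherwise. Together with \eqref{eq:small}, this gives
\[
\|F(W)-W_{(r)}\|\le6\lambda_0/a+\sqrt{\lambda_0}\,\vartheta^{3^L}.
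\]
Let $\hat P$ and $\hat\Pi$ project onto the leading $r$ left and right singular vectors of $W$. Then $\|\hat P^\perp T\|\le\|\hat P^\perp W\|+\|E\|\le2\tau$, and likewise $\|T\hat\Pi^\perp\|\le2\tau$. The pseudoinverse satisfies $\|T^\dagger\|\le1/a$. Since $\hat P$ and $P_k$ have equal rank, $\|\hat P-P_k\|=\|\hat P^\perp TT^\dagger\|\le2\tau/a$, and likewise $\|\hat\Pi-\Pi_k\|\le2\tau/a$. Now
\[
W-W_{(r)}=\hat P^\perp W\hat\Pi^\perp=\hat P^\perp E\hat\Pi^\perp+(\hat P^\perp T)T^\dagger(T\hat\Pi^\perp),
\]
which is within $8\tau^2/a\le\lambda_0/a$ of $P_k^\perp E\Pi_k^\perp$. Finally, $U_k^\top(X+\Proj_\cT\Delta)=W-P_k^\perp E\Pi_k^\perp$. Stacking the $K$ heads costs a factor $\sqrt K$ and proves \eqref{eq:orth1}.

\smallskip\noindent\textbf{The Frobenius norm bound.}
Now let $r$ count the singular values of $T$ above $\tau$. Then $\|W-W_{(r)}\|\le2\tau$ and $\|W_{(r)}-T_{(r)}\|\le4\tau$. By \eqref{eq:large}, the matrix $F(W_{(r)})-T_{(r)}$ has norm at most $2\sqrt{\lambda_0}+4\tau\le3\sqrt{\lambda_0}$. Its rank is at most $2r$. With $\lambda_0=32\tau^2$ and \eqref{eq:small}, we get
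\[
\|F(W)-T\|_F\le24\tau\sqrt r+\|T-T_{(r)}\|_F+6\tau\sqrt{p_k}\,2^{-3^L}.
\]
The first two terms sum to at most $25\,\cE_{\tau^2}(T)^{1/2}$. Minkowski's inequality over the heads proves \eqref{eq:orth2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
By scaling, assume $\nu N=1$.

\smallskip\noindent\textbf{Sufficiency.}
Apply \eqref{eq:orth2} with $\tau=3$ and $L=\lceil\log_3\log_2d\rceil$. By (F4), the error is at most $31\tau=93$ except with probability $Ke^{-N/2}$. On the exceptional event, Lemma~\ref{lem:onepoint} bounds it by $\|\Delta\|_F+\sqrt{\lambda_0}$. By Cauchy--Schwarz, the risk is at most $93^2+O(de^{-N/4})$, which is below $M$ for large $p$.

\smallskip\noindent\textbf{Necessity.}
Suppose that $L$ steps achieve risk at most $M$. Each step acts in every head by an odd rational function of degree at most three without real poles. Their composition is therefore $F=P/Q$, where $P,Q$ have degree at most $D=3^L$ and $Q$ has no real zeros. We may assume $D\le\log p$, as otherwise there is nothing to prove. Put $\delta=\sqrt{2M/p}$, $R=12+2\sqrt M$ and $I=[0,3R]$. We test on $X=tU_1uv^\top$, with fixed unit vectors $u,v$ and $t\in[R,2R]$.

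The second head sees pure noise. If $\pi$ is the expected empirical distribution of its singular values, then $p\int F^2\,d\pi\le M$. So the set $\{s\ge0:|F(s)|\le\delta\}$ has $\pi$-measure at least $\frac12$. It is a union of at most $2D+1$ intervals. By (F6), for large $p$ its intersection $I_0$ with $[0,2]$ has Lebesgue measure at least some $c_0>0$ that depends only on $N/p$.

The first head sees $W_t=tuv^\top+E$. By (F4), $\|E\|\le3$ with probability at least $\frac12$. We can thus fix an $E$ with $\|E\|\le3$ for which $\|F(W_t)-tuv^\top\|_F^2$ has average at most $2M$ over $t\in[R,2R]$. This squared error is at most $4M$ on a set of $t$ of measure at least $R/2$. For such $t$, test the error against the top singular vectors of $W_t$. With $s(t)=\|W_t\|$, we obtain
\[
F(s(t))\ge s(t)-\|E\|-2\sqrt M\ge R-6-2\sqrt M\ge1 .
\]
The function $s$ is convex, so its slope on $[R,2R]$ is at least $(s(R)-s(0))/R\ge\frac12$. It maps $[R,2R]$ into $I$. Hence $I_1=\{s\in I:|F(s)|\ge1\}$ has measure at least $R/4$.

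We have $|P|\le\delta|Q|$ on $I_0$ and $|Q|\le|P|$ on $I_1$. Applying (F5) twice,
\[
\sup_I|Q|\le48^D\sup_I|P|\le48^D(12R/c_0)^D\,\delta\,\sup_I|Q| .
\]
Thus $3^L\log(576R/c_0)\ge\frac12\log\frac{p}{2M}$. Since $d=Kp$, this gives $L\ge\log_3\log d-O(1)$.
\end{proof}

\end{document}
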